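# Debiasing Matrix Completion from the Missingness Mask Alone: Minimax Rates, up to Logarithms, Under a Low Nuclear Norm Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

When matrix entries are missing not at random, a predictor's loss on the revealed entries is a biased estimate of its loss on the whole matrix. Ma and Chen [2019] correct this bias with weights computed from the missingness mask. They consider an $m\times n$ matrix ($m\le n$) with arbitrary bounded entries, revealed independently, with bounded log-odds of nuclear norm $O(\sqrt{mn})$. They prove an error bound of order $m^{-1/4}$.

We determine how well *any* weights computed from the mask can do in this model. For $m\gtrsim\log^2 n$, the minimax expected error is
$$(mn)^{-1/8}+m^{-3/8}$$
up to powers of $\log n$. The exponent $1/4$ is therefore optimal for square matrices, even among signed and unbounded weights. For rectangular matrices, new positive and bounded weights raise the exponent to as much as $3/8$, where it saturates. Estimators that may use the revealed values freely have minimax error of order $m^{-1/2}$. Thus, whenever $n$ is polynomial in $m$, choosing weights without looking at the values costs a polynomial factor. Our upper bounds are statistical: we do not give polynomial-time algorithms that attain them.

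## 1 Introduction

A streaming service wants to know how accurately a model predicts every user's rating of every title, but it sees only the ratings that users chose to give. A hospital wants to assess an imputation method on all patients and all laboratory tests, but it sees only the tests that were ordered. In both cases the entries are missing not at random (MNAR). The usual correction divides each revealed loss by its probability of being revealed, called its propensity score [Schnabel et al., 2016].

Ma and Chen [2019] showed that this correction needs no auxiliary data if the log-odds of the propensity scores form a matrix of low nuclear norm. They apply the 1-bit matrix completion algorithm of Davenport et al. [2014], called 1bitMC, to the binary mask of revealed entries. The resulting weights do not involve the ratings, so one set of weights serves every predictor and every loss. For an $m\times n$ matrix with $m\le n$, the weighted loss is within $O(m^{-1/4})$ of the full loss, and the ratings need only be bounded. This leaves open how effective the approach can be. Is $m^{-1/4}$ a limitation of their analysis, of weighting from the mask, or of the data?

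Most related work on MNAR matrices uses structure in the values. Mao et al. [2021], Bhattacharya and Chatterjee [2022] and Chen et al. [2026] recover a structured signal matrix. Wang et al. [2021] compute balancing weights from the mask, and control the weighted loss when the residual matrix has a bounded factorization norm. Abadie et al. [2024] obtain fast rates by combining factor models for propensities and outcomes. For arbitrary bounded values, we know of no published improvement on the rate of Ma and Chen, and of no matching lower bound.

The question has a counterpart in causal inference. Rubin [2008] recommends fixing the adjustment before seeing outcomes, and Fisher [2020] examines this advice critically. With observed covariates and a sparse logistic propensity score, Wang and Shah [2020] use the outcomes to reduce the bias to the *square* of the propensity error, without an outcome model. Gu et al. [2026] obtain related improvements for black-box learners. In our setting there are no covariates, and we ask how much of this gain is available without the outcomes.

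We work in the model of Ma and Chen: entries are revealed independently, the values are bounded, and the log-odds are bounded by a constant and have nuclear norm at most $\theta\sqrt{mn}$. For $1\le\theta\lesssim\sqrt m/\log n$, we prove the following.

- **Better weights.** Positive, bounded weights computed from the mask attain error $\theta^{1/2}(mn)^{-1/8}+\theta^{3/4}m^{-3/8}$, up to a factor $\log^4 n$. One step of the construction is an exhaustive search.
- **A matching lower bound.** No weights computed from the mask improve on this worst-case expected error by more than a factor of order $\log n$. For $n=O(m)$, 1bitMC is optimal up to a constant among weights bounded by a constant.
- **The cost of ignoring the values.** Over all estimators, with no limit on computation, the minimax error is of order $\theta/\sqrt m$.

## 2 Model and Algorithms

**Model.** Let $2\le m\le n$, transposing if necessary. Write $N=mn$ and $\ell=\log n$, and let $e=(u,i)$ index an entry. The complete data matrix $X^*$ is fixed and unknown. The mask $M\in\{0,1\}^{m\times n}$ has independent entries with
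$$\mathbb P(M_e=1)=P_e=\sigma(A_e),\qquad \sigma(x)=\frac1{1+\exp(-x)}.$$
We observe $M$ and the values $X^*_e$ with $M_e=1$. The unknown matrix $A$ belongs to
$$\mathcal F=\{A\in\mathbb R^{m\times n}:\ \|A\|_*\le\theta\sqrt N,\ \|A\|_{\max}\le\alpha\},$$
where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The bounds $\theta$ and $\alpha$ are known. The matrices $A$ and $X^*$ may be related in any way. Put
$$d=\frac{\theta}{\sqrt m},\qquad \rho=\frac{\sqrt\theta}{N^{1/8}}+d^{3/4}.$$

**Debiasing from the mask alone.** A fixed predictor $\widehat S$ has a loss matrix $Y$, such as $Y_e=(\widehat S_e-X^*_e)^2$ or $Y_e=|\widehat S_e-X^*_e|$. Define
$$L_{\rm full}(Y)=\frac1N\sum_eY_e,\qquad L_W(Y)=\frac1N\sum_eW_eM_eY_e .$$
A *mask-only weighting* is any map, possibly randomized, from $M$ to $W\in\mathbb R^{m\times n}$. Its risk is
$$\mathcal R(W)=\sup_{A\in\mathcal F}\ \sup_{\|Y\|_{\max}\le1}\mathbb E\,|L_W(Y)-L_{\rm full}(Y)|.$$
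This class contains inverse propensity scoring with any estimate of $P$ computed from the mask, its self-normalized version, and balancing weights. It also contains doubly robust estimators whose imputed losses are linear in the revealed losses, when all coefficients are determined by the mask.

**A leave-one-out projection.** Our algorithm uses the following theorem of Lewis [1978], in the form given by Cohen and Peng [2015]. Let $U\subseteq\mathbb R^I$ be a subspace on which no coordinate vanishes identically. Then there is a positive diagonal matrix $w$ such that the orthogonal projection $\Pi$ onto $w^{-1/2}U$ has diagonal $w$.

Set $O(U)=w^{1/2}\Pi w^{-1/2}$. This matrix fixes every vector in $U$. If some coordinates do vanish on $U$, we apply the construction to the others and pad $O(U)$ and $w$ with zeros.

Given a subspace $V\subseteq\mathbb R^m$, we build an $m\times m$ matrix $H(V)$. Start with $H=0$ and $I=[m]$. While $|I|>4\ell^2\dim V$, do the following:

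- Compute $O=O(U)$, where $U$ is the restriction of $V$ to the coordinates in $I$.
- For every row $u$ of $O$ with Euclidean norm at most $1/\ell$, copy its off-diagonal entries into row $u$ of $H$, and remove $u$ from $I$.

Lemma 6 shows that this loop terminates. The output has zero diagonal and row norms at most $1/\ell$.

**Computing the weights.** The algorithm corrects a pilot estimate of each entry using the other entries in its column.

1. *Split the information.* Flip each entry of $M$ independently with probability $1/4$ to obtain $M'$. Then $\mathbb EM'_e=\tilde\sigma(A_e)$, where $\tilde\sigma=\frac14+\frac12\sigma$. Put $o_e=(2M'_e-1)\log3$.

2. *Find a pilot.* Choose $\widehat A\in\mathcal F$ such that
$$\Big|\sum_{e\in T}\big(M'_e-\tilde\sigma(\widehat A_e)\big)\Big|\le3\sqrt{|T|\,k\,(|I|+|J|)\,\ell}\tag{1}$$
for all nonempty $I\subseteq[m]$ and $J\subseteq[n]$, all integers $k\ge1$, and all sets $T=\{e\in I\times J:\Gamma_e>0\}$ with $\operatorname{rank}\Gamma\le k$. If there is no such matrix, take $\widehat A=0$.

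3. *Form residuals.* Put $\widehat Q_e=\sigma(\widehat A_e+o_e)$ and $Z_e=(M_e-\widehat Q_e)/[\widehat Q_e(1-\widehat Q_e)]$. Let $Z_i$ be the $i$-th column of $Z$.

4. *Learn two subspaces.* Give the columns independent uniform labels $\chi_i\in\{0,1\}$. For $j\in\{0,1\}$, let $G_j$ be $\frac2n\sum_{i:\chi_i\ne j}Z_iZ_i^\top$ with its diagonal set to zero. Let $V_j$ be the span of the eigenvectors of $G_j$ with eigenvalue above $4\nu$, where $\nu=\ell^4(\sqrt{m/n}+d)$. Set $H_j=H(V_j)$ if $n\ge m\ell^2$, and $H_j=0$ otherwise.

5. *Output.* With $\operatorname{clip}$ denoting truncation to $[-1,1]$, set
$$W_{ui}=1+\exp(-\widehat A_{ui}-o_{ui})\Big[1-\operatorname{clip}\big((H_{\chi_i}Z_i)_u\big)\Big].\tag{2}$$

These weights lie in $[1,1+6\exp(\alpha)]$, so their reciprocals can be passed to any method that takes propensity scores as input.

Step 1 is data fission [Leiner et al., 2025]. Deleting the diagonal in Step 4 is a known device for unbalanced matrices [Florescu and Perkins, 2016]. The aim of Step 5 is a weight with small bias, even if it is noisy, as in cross-fitted undersmoothing [Newey and Robins, 2018].

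## 3 Theoretical Guarantees

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. We assume:

- **A1.** $A\in\mathcal F$, with $\alpha>0$ fixed.
- **A2.** $\|Y\|_{\max}\le1$.
- **A3.** $1\le\theta\le c_0\sqrt m/\log n$, for a sufficiently small $c_0=c_0(\alpha)>0$.

A1 and A2 are the assumptions of Ma and Chen, with the loss rescaled. A3 gives $d\le c_0/\ell$ and $\sqrt m\ge\ell/c_0$. In particular it makes $m$ and $n$ larger than any constant we need.

The supremum over $Y$ in $\mathcal R$ is no stronger than a supremum over ratings. With $\widehat S=0$, every $Y\in[0,1]^{m\times n}$ is the squared loss matrix of some $X^*$ bounded by 1, and likewise for absolute loss. The error is linear in $Y$, so allowing negative entries changes the risk by at most a factor of 2.

The three theorems below are proved in Appendices A, B and C.

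**Theorem 1.** *Assume A1–A3, and let $W$ be given by (2). For each fixed $Y$ and $\delta\in(0,1)$, with probability at least $1-3n^{-2}-\delta$,*
$$|L_W(Y)-L_{\rm full}(Y)|\le C\rho\log^4n+C\sqrt{\frac{\log(4/\delta)}n}.$$
*In particular, $\mathcal R(W)\le C\rho\log^4n$.*

**Theorem 2.** *Assume A3. Every mask-only weighting satisfies*
$$\mathcal R(W)\ge\frac{c\,\rho}{\log n}.\tag{3}$$
*If also $\|W\|_{\max}\le K$ always, for some $K\ge1$, then*
$$\mathcal R(W)\ge\frac{c\sqrt\theta}{(mn)^{1/8}\log(2K)}.\tag{4}$$

**Theorem 3.** *Assume A3, and let $\widehat L$ range over all functions of the mask and the revealed entries of $Y$. Then*
$$\frac{c\,\theta}{\sqrt m}\le\inf_{\widehat L}\ \sup_{A\in\mathcal F}\ \sup_{\|Y\|_{\max}\le1}\mathbb E|\widehat L-L_{\rm full}(Y)|\le\frac{C\theta}{\sqrt m}.$$

For fixed $\theta$, and ignoring powers of $\log n$, the errors compare as follows.

| | $n\asymp m$ | $m\le n\le m^2$ | $n\ge m^2$ |
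|---|---|---|---|
| Bound of Ma and Chen | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ |
| Best mask-only weights | $m^{-1/4}$ | $(mn)^{-1/8}$ | $m^{-3/8}$ |
| Best estimator | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |

The 1bitMC weights are bounded by $1+\exp(\alpha)$, and Theorem 1 of Ma and Chen gives them risk at most $C\sqrt d$. When $n=O(m)$, this matches (4) up to a constant.

Their proof bounds the debiasing error by the root mean squared error of the estimated propensities. That quantity is at least $c\sqrt d$ in the worst case for every estimate based on the mask (Appendix C). The improvement in Theorem 1 therefore cannot be obtained by estimating $P$ more accurately in mean square.

The two terms of $\rho$ have different causes, and they cross at $n=m^2/\theta^2$.

- The first comes from many weak rank-one components. Each changes an entry's propensity to first order, but the rest of the mask has no first-order information about the sign of that change.
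- The second persists even when the column space of the low-rank part of $A$ is known. A weight with small bias must react to the other entries in its column. But $\mathcal F$ allows about $\theta\sqrt m$ rows, at unknown positions, to have arbitrary propensities, and the same reaction carries their irregularity into all the other rows.

## 4 Conclusions

We found, up to logarithmic factors, how accurately weights computed from the mask can debias a bounded loss under a low nuclear norm assumption. Inverse propensity scoring with 1bitMC has the best exponent for square matrices. Additional columns allow a faster rate until $n$ reaches $m^2/\theta^2$. Beyond that point, a polynomial improvement requires an estimator that uses the revealed values nonlinearly.

Several questions remain. Step 2 and the estimator in Theorem 3 are not given in computationally efficient form, and we do not know whether the rate of Theorem 1 is attainable in polynomial time. Our constants depend on $\alpha$, so the results do not cover vanishing propensities. Finally, the bounds concern the loss of a fixed predictor against arbitrary bounded ratings. Structured ratings can allow faster rates.

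# Supplemental Material

We write $\|\Gamma\|$ for the operator norm and $\|\Gamma\|_{2,1}$ for the sum of the Euclidean norms of the rows of $\Gamma$.

## A Proof of Theorem 1

By Bayes' rule, given $M'$ the entries $M_e$ are independent Bernoulli variables with means $Q_e=\sigma(A_e+o_e)$. Put $\Delta=A-\widehat A$ and $B=\mathbb E[Z\mid M']$. We have $|\Delta_e|\le2\alpha$ and $|Z_e|\le C$. Taylor's theorem gives
$$|B_e-\Delta_e|\le C\Delta_e^2.\tag{5}$$
The tests (1) ensure that this remainder also has low nuclear norm.

**Lemma 4.** *With probability at least $1-n^{-2}$ over $M'$, we have $\|\Delta\|_F^2\le C\ell^4Nd$, and every matrix $E$ with $|E_e|\le\Delta_e^2$ for all $e$ satisfies $\|E\|_*\le C\ell^4\theta\sqrt N$.*

Fix $M'$ in this event. By (5),
$$\|B\|_*\le C\ell^4\theta\sqrt N,\qquad\|B\|_F^2\le C\ell^4Nd.\tag{6}$$

Let $k\ge0$ and let $\Lambda$ be a nonnegative diagonal matrix. Call $\Gamma\in\mathbb R^{m\times n}$ *$(k,\Lambda)$-close* to a subspace $V$ if:

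- $\dim V\le k$;
- row $u$ of $\Gamma$ has norm at most $\Lambda_{uu}$, for every $u$;
- $\Gamma=\Gamma^\circ+\Lambda\Xi$, where the columns of $\Gamma^\circ$ lie in $V$, $\|\Xi\|\le1$ and $\|\Xi\|_F^2\le k$.

**Lemma 5.** *Suppose that $n\ge m\ell^2$ and (6) holds, and fix $j$. With probability at least $1-n^{-2}$ given $M'$, the matrix $B/\sqrt n$ is $(k,\Lambda)$-close to $V_j$, with $k\le C\ell^4md/\sqrt\nu$ and $\|\Lambda\|_F^2\le Cm\nu$.*

**Lemma 6.** *The construction of $H(V)$ terminates. If $\Gamma$ is $(k,\Lambda)$-close to $V$, then*
$$\|\Gamma-H(V)\Gamma\|_{2,1}\le C\ell\sqrt k\,\|\Lambda\|_F.$$

We first deduce the theorem. Fix $j$ and write $H=H_j$. If $n\ge m\ell^2$, then on the event of Lemma 5,
$$\frac1N\sum_e|(B-HB)_e|\le\frac1m\Big\|\frac{B-HB}{\sqrt n}\Big\|_{2,1}\le C\ell\sqrt{\frac{k\nu}m}\le C\ell^4\sqrt d\,\big(\sqrt{m/n}+d\big)^{1/4}\le C\ell^4\rho.\tag{7}$$
The last step uses $\sqrt d\,(m/n)^{1/8}=\sqrt\theta N^{-1/8}$. If $n<m\ell^2$, then $H=0$, and (6) bounds the left side by $C\ell^2\sqrt d\le C\ell^4\rho$.

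Let $\mathbb E_j$ denote expectation given $M'$, the labels, and the columns of $M$ whose label is not $j$. Under this conditioning $H$ is fixed. Take an entry $e$ in a column labelled $j$. Since $H$ has zero diagonal, $W_e$ and $M_e$ are conditionally independent. Also
$$1/Q_e=1+\exp(-\widehat A_e-o_e)\exp(-\Delta_e).$$
Comparing with (2),
$$|\mathbb E_j[W_eM_e]-1|\le C\,\big|1-\exp(-\Delta_e)-\mathbb E_j\operatorname{clip}((HZ)_e)\big|.$$

Now $\mathbb E_j(HZ)_e=(HB)_e$, and $|1-\exp(-\Delta_e)-B_e|\le C\Delta_e^2$ by (5). Clipping changes $(HZ)_e$ by
$$(|(HZ)_e|-1)_+\le(|B_e|-\tfrac12)_++|(B-HB)_e|+\big(|(H(Z-B))_e|-\tfrac12\big)_+ .$$
The first term is at most $B_e^2\le C\Delta_e^2$. The rows of $H$ have norm at most $1/\ell$, so Hoeffding's inequality bounds the expectation of the last term by $C\exp(-c\ell^2)\le C/n$. Hence
$$|\mathbb E_j[W_eM_e]-1|\le C\big(\Delta_e^2+|(B-HB)_e|+1/n\big).$$

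By Lemma 4 and (7), the columns labelled $j$ contribute to $L_W(Y)-L_{\rm full}(Y)$ a term whose conditional mean has absolute value at most $C\ell^4\rho$. The contributions of these columns are conditionally independent, and each is bounded by $C/n$. By Hoeffding's inequality, their sum is within $C\sqrt{\log(4/\delta)/n}$ of its conditional mean with probability at least $1-\delta/2$.

A union bound over $j$ and the events of Lemmas 4 and 5 proves the first claim. The error is always at most $C$, and $n^{-1/2}\le\rho$, so integrating the tail gives the risk bound. ∎

**Proof of Lemma 4.** A family of $S$ real polynomials of degree at most 2 in $v$ variables has at most $(CS)^v$ sign patterns [Warren, 1968; Pollack and Roy, 1993]. A matrix of rank at most $k$ on an $a\times b$ block is quadratic in $k(a+b)$ variables. So, for given $k$, $a=|I|$ and $b=|J|$, there are at most
$$n^{a+b}(Cn^2)^{k(a+b)}\le n^{4k(a+b)}$$
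tests in (1). By Hoeffding's inequality, $A$ fails each with probability at most $2n^{-18k(a+b)}$. Thus $A$ passes all tests with probability at least $1-n^{-2}$. In that case $\widehat A$ passes them too, and every tested set satisfies
$$\Big|\sum_{e\in T}\big(\tilde\sigma(A_e)-\tilde\sigma(\widehat A_e)\big)\Big|\le6\sqrt{|T|k(a+b)\ell}.\tag{8}$$

Since $\|\Delta\|_*\le2\theta\sqrt N$, the singular value decomposition gives $\Delta_{ui}=\langle x_u,y_i\rangle$ with $\sum_u\|x_u\|^2\le2\theta m$ and $\sum_i\|y_i\|^2\le2\theta n$. Put $u$ in $I_p$ if $p$ is the least nonnegative integer with $\|x_u\|^2\le2^p\theta$. Then $|I_p|\le4m2^{-p}$. Define column classes $J_q$ in the same way. This divides the matrix into at most $C\ell^2$ blocks.

Fix a nonempty block $I_p\times J_q$, of size $a\times b$, and set $g=2^{(p+q)/2}\theta\ge1$. On this block,
$$\|x_u\|\|y_i\|\le g,\qquad g\sqrt{ab}\le4\theta\sqrt N.$$
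The Johnson–Lindenstrauss [1984] lemma gives vectors in dimension $C\ell/\varepsilon^2$ that preserve all these inner products to within $\varepsilon\|x_u\|\|y_i\|$, for any $\varepsilon\le1/2$. Hence, for $0<\eta\le2\alpha$, some matrix $\widetilde\Delta$ of rank at most $Cg^2\ell/\eta^2$ is within $\eta/4$ of $\Delta$ at every entry of the block.

The set $T=\{e\in I_p\times J_q:\widetilde\Delta_e>\eta/2\}$ is tested with $k\le Cg^2\ell/\eta^2$. It contains every entry of the block with $\Delta_e>\eta$, and $\Delta_e>\eta/4$ throughout $T$. The left side of (8) is therefore at least $c\eta|T|$. Arguing in the same way for $-\Delta$, we obtain
$$\#\{e\in I_p\times J_q:|\Delta_e|>\eta\}\le Cg^2(a+b)\ell^2\eta^{-4}.$$

Sum over dyadic $\eta$ between $1/n$ and $2\alpha$. The entries with $|\Delta_e|\le1/n$ have fourth powers summing to at most 1, so
$$\sum_{e\in I_p\times J_q}\Delta_e^4\le Cg^2(a+b)\ell^3.$$
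The restriction of $E$ to the block thus has nuclear norm at most
$$\sqrt{\min(a,b)}\cdot Cg\sqrt{a+b}\,\ell^{3/2}\le C\theta\sqrt N\,\ell^{3/2}.$$
By Cauchy–Schwarz, the sum of $\Delta_e^2$ over the block is at most $Cg\sqrt{ab}\sqrt n\,\ell^{3/2}\le CNd\,\ell^{3/2}$. Summing over blocks proves both claims. ∎

**Proof of Lemma 5.** All expectations here are conditional on $M'$. Let $\Sigma=BB^\top/n$, let $D$ be its diagonal part, and put $R=(I+\Sigma)^{-1/2}$. Then $RG_jR$ is the sum of the independent matrices
$$X_i=\tfrac2n\mathbf 1\{\chi_i\ne j\}\,R\big(Z_iZ_i^\top-\operatorname{diag}(Z_iZ_i^\top)\big)R,$$
and its mean is $R(\Sigma-D)R$. We have $\|X_i\|\le Cm/n$ and
$$\sum_i\mathbb EX_i^2\preceq\frac C{n^2}\sum_i\big(mR\,\mathbb E[Z_iZ_i^\top]R+I\big)\preceq\frac{Cm}nI,$$
because $\frac1n\sum_i\mathbb E[Z_iZ_i^\top]\preceq\Sigma+CI$.

The matrix Bernstein inequality [Tropp, 2012] says that a sum of independent, centered, symmetric $m\times m$ matrices, each of norm at most $b$ and with total variance of norm at most $v$, has norm above $t$ with probability at most $2m\exp(-t^2/(2v+2bt/3))$. Thus, with probability at least $1-n^{-2}$,
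$$\|R(G_j-\Sigma+D)R\|\le C\sqrt{m\ell/n}\le\min(\tfrac12,\nu).$$
Multiplying on both sides by $R^{-1}$ yields
$$\tfrac12\Sigma-D-\nu I\ \preceq\ G_j\ \preceq\ \tfrac32\Sigma+\nu I.\tag{9}$$

Set $k=\|B\|_*/\sqrt{n\nu}$ and $\Lambda=(2D+10\nu I)^{1/2}$. Their stated bounds follow from (6) and $\nu\ge\ell^4d$. Row $u$ of $B/\sqrt n$ has norm $\sqrt{D_{uu}}\le\Lambda_{uu}$.

The right inequality in (9) gives $x^\top\Sigma x\ge2\nu\|x\|^2$ on $V_j$. So $B/\sqrt n$ has at least $\dim V_j$ singular values above $\sqrt\nu$, and $\dim V_j\le k$.

Let $\Pi^\perp$ be the orthogonal projection onto $V_j^\perp$, and put $S=\Pi^\perp\Lambda$. The left inequality in (9), together with $\Pi^\perp G_j\Pi^\perp\preceq4\nu\Pi^\perp$, gives $\Pi^\perp\Sigma\Pi^\perp\preceq SS^\top$. Define
$$\Xi=S^+\Pi^\perp B/\sqrt n,$$
where $S^+$ is the pseudoinverse. Then $\Xi\Xi^\top\preceq S^+SS^\top(S^+)^\top\preceq I$. Since $SS^\top\succeq\nu\Pi^\perp$, we have $\|S^+\|\le\nu^{-1/2}$, and therefore $\|\Xi\|_F^2\le\|\Xi\|_*\le k$.

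Finally, $S$ has range $V_j^\perp$, so $\Pi^\perp(B/\sqrt n-\Lambda\Xi)=0$. The columns of $B/\sqrt n-\Lambda\Xi$ thus lie in $V_j$. ∎

**Proof of Lemma 6.** Consider one round, with index set $I$ and $O=w^{1/2}\Pi w^{-1/2}$. The diagonal entries $w_u$ lie in $[0,1]$ and sum to at most $\dim V$. Every column of $\Pi w^{-1/2}$ has norm 1. For any diagonal $\Lambda'$, Cauchy–Schwarz therefore gives
$$\|O\Lambda'\|_{2,1}\le\Big(\sum_uw_u\Big)^{1/2}\|\Pi w^{-1/2}\Lambda'\|_F\le\sqrt{\dim V}\,\|\Lambda'\|_F.\tag{10}$$
Padded coordinates contribute nothing to the left side.

Take $\Lambda'$ to be the identity. Then at most $\ell\sqrt{|I|\dim V}\le|I|/2$ rows of $O$ have norm above $1/\ell$. So $|I|$ at least halves in each round, and there are at most $C\ell$ rounds.

Now restrict $\Gamma$, $\Lambda$ and $\Xi$ to the indices in $I$. The diagonal of $O$ is $w$, and $O$ fixes the restricted columns of $\Gamma^\circ$. Hence
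$$\Gamma-(O-w)\Gamma=\Lambda\Xi-O\Lambda\Xi+w\Gamma.$$
Each term on the right has $\|\cdot\|_{2,1}$ norm at most $\sqrt k\|\Lambda\|_F$. For the first and third this is Cauchy–Schwarz. For the second it follows from (10) and $\|\Xi\|\le1$. The rows removed in one round thus contribute at most $3\sqrt k\|\Lambda\|_F$.

At most $4\ell^2k$ rows remain at the end, and their rows in $H$ are zero. They contribute at most $2\ell\sqrt k\|\Lambda\|_F$. Adding the contributions proves the lemma. ∎

## B Proof of Theorem 2

### B.1 Reduction to the bias of bounded weights

We may assume $\mathcal R(W)\le1$. Taking $Y$ to be the indicator of one entry shows that $\mathbb E|W_eM_e|\le N+1$. So, for every $A\in\mathcal F$, the event $\max_e|W_eM_e|>N^3$ has probability at most $2/N$.

Replace $W$ by zero on this event, and set the weights of missing entries to zero. This increases the risk by at most $2/N$, which is negligible compared with $N^{-1/8}/\ell$. It therefore suffices to prove (4), and the bound $\mathcal R(W)\ge cd^{3/4}/\ell$, for weights bounded by $K\le N^3$.

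For a propensity matrix $P$, define
$$F_e(P)=\mathbb E_P[W_e\mid M_e=1],\qquad\varphi_e(P)=F_e(P)-1/P_e.$$
The function $F_e$ does not depend on $P_e$, is affine in each other entry of $P$, and is bounded by $K$ on $[0,1]^{m\times n}$. Since $\mathbb E[W_eM_e]-1=P_e\varphi_e(P)$, the choice $Y_e=\operatorname{sign}\varphi_e(P)$ gives
$$\frac1N\sum_e|\varphi_e(\sigma(A))|\le C\,\mathcal R(W)\qquad\text{for every }A\in\mathcal F.\tag{11}$$

We bound the left side from below under two priors. The first argument combines a change of measure, as in bias–variance lower bounds [Derumigny and Schmidt-Hieber, 2023], with moment matching [Lepski et al., 1999] and a classical Riesz product.

### B.2 Many weak components

Let $s=xy^\top$, where $x\in\{\pm1\}^m$ and $y\in\{\pm1\}^n$ are independent and uniform. Put $t_1=c_1N^{-1/4}$ for a small absolute constant $c_1\le1/4$.

**Lemma 7.** *For any real matrix $\Gamma$ and entry $e$, the function $f(t)=\mathbb E_s[s_eF_e(\sigma(\Gamma+ts))]$ is analytic on the complex disc $|t|\le t_1$. It satisfies $f(0)=f'(0)=0$, and $|f(t)|\le CKt_1$ on that disc.*

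We first use the lemma to prove (4). Let $h$ be a positive integer. Bernstein's inequality states that $|p'(0)|\le h\max_{[-1,1]}|p|$ for every polynomial $p$ of degree at most $h$. By the Hahn–Banach and Riesz theorems, $p\mapsto p'(0)$ is represented on these polynomials by a signed measure on $[-1,1]$ of total variation at most $h$. So there is a random pair $(\zeta,\gamma)\in[-1,1]^2$ with
$$\mathbb E[\gamma\zeta^j]=\mathbf 1\{j=1\}/h\qquad(0\le j\le h).$$

Put $t_0=t_1/2$. By Cauchy's estimates, the $j$-th Taylor coefficient of $f$ is at most $CKt_1^{1-j}$ in modulus. Since $f'(0)=0$, uniformly in $\Gamma$,
$$|\mathbb E[\gamma f(t_0\zeta)]|\le CKt_0\,2^{-h}.\tag{12}$$

Let $r=\lfloor\theta/t_0\rfloor$. Take $r$ independent copies $(\zeta_j,\gamma_j,s^{(j)})$, with $s^{(j)}$ independent of $(\zeta_j,\gamma_j)$. Writing $\iota=\sqrt{-1}$, define
$$A=t_0\sum_{j=1}^r\zeta_js^{(j)},\qquad Y_e=\frac12\operatorname{Im}\prod_{j=1}^r\Big(1+\frac{\iota\gamma_js^{(j)}_e}{\sqrt r}\Big).$$
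Every partial product has modulus at most $(1+1/r)^{r/2}<2$, so $|Y_e|\le1$.

*The weights barely correlate with $Y$.* Use the identity
$$\prod_j(1+z_j)-1=\sum_jz_j\prod_{l<j}(1+z_l).$$
In the $j$-th term, condition on all the other copies and apply (12) with $\Gamma=t_0\sum_{l\ne j}\zeta_ls^{(l)}$. This gives
$$|\mathbb E[Y_eF_e(\sigma(A))]|\le CK\sqrt r\,t_0\,2^{-h}.\tag{13}$$

*The inverse propensities do correlate with $Y$.* We have $\mathbb EY_e=0$ and $1/P_e=1+\exp(-A_e)$. By independence,
$$\mathbb E[Y_e/P_e]=\tfrac12\operatorname{Im}\,(a-\iota b/\sqrt r)^r,\qquad a=\mathbb E\cosh(t_0\zeta),\quad b=\mathbb E[\gamma\sinh(t_0\zeta)].$$
Here $1\le a\le2$ and $|b-t_0/h|\le\sum_{j>h}t_0^j/j!\le t_0/(2h)$. Moreover, $rt_0^2\le\theta t_0\le d$, so $\sqrt r\,b\le1$. Therefore
$$-\mathbb E[Y_e/P_e]\ge\frac12\sin\Big(r\arctan\frac b{a\sqrt r}\Big)\ge\frac{c\sqrt r\,t_0}h.\tag{14}$$

Choose $h=\lceil C\log(2K)\rceil$, with $C$ large enough that the bound in (13) is at most half the bound in (14). Since $r\ge\theta/(2t_0)$,
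$$\mathbb E|\varphi_e(\sigma(A))|\ge\mathbb E[Y_e\varphi_e(\sigma(A))]\ge\frac{c\sqrt{\theta t_0}}{\log(2K)}.\tag{15}$$

It remains to restrict the prior to $\mathcal F$. Always $\|A\|_*\le rt_0\sqrt N\le\theta\sqrt N$. By Hoeffding's inequality and A3,
$$\mathbb P(\|A\|_{\max}>\alpha)\le2N\exp\big(-\alpha^2/(2d)\big)\le N^{-20}.$$
Also $\mathbb E\exp(-2A_e)\le\exp(2d)$, so $\mathbb E\varphi_e^2\le CN^6$. By Cauchy–Schwarz, the event $A\notin\mathcal F$ contributes at most $CN^{-7}$ to the left side of (15). Averaging over $e$ and applying (11) proves (4).

**Proof of Lemma 7.** For each entry $g$, let $p_g=\sigma(\Gamma_g)$ and
$$\delta_g(z)=\frac{\sigma(\Gamma_g+z)-p_g}{\sqrt{p_g(1-p_g)}}=\frac{\sqrt{p_g(1-p_g)}\,(\exp(z)-1)}{1+p_g(\exp(z)-1)}.$$
On $|z|\le1/2$ this function is analytic and bounded by 1. This proves that $f$ is analytic. The identities $f(0)=f'(0)=0$ hold because $\mathbb Es_e=0$, $\mathbb E[s_es_g]=0$ for $g\ne e$, and $F_e$ does not depend on $P_e$.

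Fix $|t|\le t_1$. Splitting $\delta_g$ into odd and even parts, write $\delta_g(ts_g)=a_gs_g+b_g$. The Schwarz lemma gives $|a_g|\le2t_1$ and $|b_g|\le4t_1^2$.

Let $\mathbb E_0$ be expectation over a mask with propensities $p_g$. Let $\overline W$ be $W_e$, evaluated with $M_e=1$ and averaged over any randomization. Then $F_e(\sigma(\Gamma+ts))=\mathbb E_0[\overline W\mathcal L_s]$, where
$$\mathcal L_s=\prod_{g\ne e}\Big(1+\delta_g(ts_g)\frac{M_g-p_g}{\sqrt{p_g(1-p_g)}}\Big).$$
This is a polynomial identity in the propensities, so it holds for complex $t$. With $s'$ an independent copy of $s$, Cauchy–Schwarz gives
$$|f(t)|^2\le K^2\,\mathbb E_0\big|\mathbb E_s[s_e\mathcal L_s]\big|^2=K^2\,\mathbb E\Big[s_es'_e\prod_{g\ne e}\Big(1+(a_gs_g+b_g)\overline{(a_gs'_g+b_g)}\Big)\Big].$$

Every monomial in the entries of $s$ and $s'$ has expectation 0 or 1. We may therefore replace the product by any power series whose coefficients dominate its coefficients in absolute value. With $\mathbf 1$ the all-ones matrix, this yields
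$$|f(t)|^2\le K^2\,\mathbb E\Big[s_es'_e\exp\big(16Nt_1^4+4t_1^2\langle s,s'\rangle+8t_1^3\langle s+s',\mathbf 1\rangle\big)\Big].$$
By symmetry the right side does not depend on $e$, so we may replace $s_es'_e$ by $\langle s,s'\rangle/N$.

Each of $\langle s,s'\rangle$, $\langle s,\mathbf 1\rangle$ and $\langle s',\mathbf 1\rangle$ has the form $\sqrt N\xi$, where $\xi$ is a product of two independent normalized Rademacher sums. In particular $\mathbb E\exp(|\xi|/4)\le C$. For small $c_1$, Hölder's inequality now gives $|f(t)|^2\le CK^2N^{-1/2}\le CK^2t_1^2$. ∎

### B.3 A few irregular rows

We now prove $\mathcal R(W)\ge cd^{3/4}/\ell$. Set
$$k=\lceil m\sqrt d\,\rceil,\qquad\beta=\frac\theta{4\sqrt k}\asymp d^{3/4},\qquad q=\frac d2,\qquad\eta=\frac{\min(\alpha,1)}4.$$
Fix unit vectors $x_1,\dots,x_m\in\mathbb R^k$ with $|\langle x_u,x_v\rangle|\le C\sqrt{\ell/k}$ for $u\ne v$. Normalized random sign vectors have this property with positive probability. Let $y_1,\dots,y_n$ be independent $\mathcal N(0,I_k)$ vectors, and put
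$$A^0_{ui}=\beta\langle x_u,y_i\rangle,\qquad P^0=\sigma(A^0).$$

Independently, declare each row *irregular* with probability $q$. Let $\omega_{ui}$ be independent uniform signs on the irregular rows, and zero elsewhere. Define
$$P_e=P^0_e+\eta P^0_e(1-P^0_e)\,\omega_e,\qquad A=\sigma^{-1}(P).$$
Then $P_e\in(0,1)$ and $|A_e-A^0_e|\le2\eta|\omega_e|$.

Fix $e=(u,i)$, and let $\psi(A^0)=\varphi_e(\sigma(A^0))$. Gaussian integration by parts gives
$$\mathbb E[\langle x_u,y_i\rangle\,\psi(A^0)]=\beta\sum_v\langle x_u,x_v\rangle\,\mathbb E\,\partial_{vi}\psi(A^0).$$
Because $F_e$ does not depend on $P_e$, we have $\partial_{ui}\psi=\exp(-A^0_e)$, which has mean at least 1.

The other derivatives can be read off from the irregular rows. Expand the multi-affine function $F_e(P)$ in the variables $\omega_g$. For $v\ne u$, the only monomial correlated with $\omega_{vi}$ is $\omega_{vi}$ itself, and $1/P_e$ is uncorrelated with it. Since $\sigma'=\sigma(1-\sigma)$, we get the exact identity
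$$\mathbb E[\omega_{vi}\,\varphi_e(P)\mid A^0]=q\eta\,\partial_{vi}\psi(A^0).$$
With $S_e=\sum_{v\ne u}\langle x_u,x_v\rangle\omega_{vi}$, it follows that
$$\beta\le\mathbb E[\langle x_u,y_i\rangle\,\varphi_e(P^0)]-\frac\beta{q\eta}\,\mathbb E[S_e\,\varphi_e(P)].\tag{16}$$

By A3, $qm\ge\ell/(2c_0)$. Gaussian tail bounds, Chernoff's bound, and Hoeffding's inequality conditional on the set of irregular rows show that, with probability at least $1-N^{-20}$:

- $\sum_i\|y_i\|^2\le4nk$ and $\max_{u,i}|\langle x_u,y_i\rangle|\le C\sqrt\ell$;
- there are at most $2qm=\theta\sqrt m$ irregular rows;
- $\max_e|S_e|\le C\ell\sqrt{qm/k}$.

On this event,
$$\|A^0\|_*\le\beta\sqrt m\cdot2\sqrt{nk}=\tfrac12\theta\sqrt N,\qquad\|A-A^0\|_*\le\theta\sqrt m\cdot2\eta\sqrt n\le\tfrac12\theta\sqrt N.$$
Also $\|A^0\|_{\max}\le Cd^{3/4}\sqrt\ell\le\alpha/2$ by A3. So both $A^0$ and $A$ belong to $\mathcal F$.

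Both integrands in (16), including the factor $\beta/(q\eta)$, have $L^2$ norm at most $CN^5$. The complementary event therefore contributes at most $CN^{-5}$. Average (16) over $e$ and apply (11) to both $A^0$ and $A$:
$$\beta\le C\Big(\sqrt\ell+\ell\,\beta\sqrt{\frac m{qk}}\Big)\mathcal R(W)+CN^{-5}.$$
Since $\sqrt{m/(qk)}\le Cd^{-3/4}$, the expression in parentheses is at most $C\ell$. Thus $\mathcal R(W)\ge cd^{3/4}/\ell$. Together with (4) for $K=N^3$, this proves (3). ∎

## C Proof of Theorem 3

**Upper bound.** We construct imputations whose residuals are balanced under every candidate propensity matrix. This goal is a form of multiaccuracy [Kim et al., 2022]. We reach it with a Rademacher potential of the kind used by Cesa-Bianchi and Shamir [2011].

Number the entries $t=1,\dots,N$. Let $\mathcal G$ consist of the vectors $\pm(1/\sigma(A'_t))_{t\le N}$ with $A'\in\mathcal F$, and let $\varepsilon_t$ be independent uniform signs. We choose $\widehat Y_t\in\{\pm1\}$ in order, and set $z_t=M_t(Y_t-\widehat Y_t)$, which is observed. Define
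$$\Phi_t=\mathbb E_\varepsilon\sup_{g\in\mathcal G}\Big[\sum_{j\le t}z_jg_j+2\sum_{j>t}\varepsilon_jg_j\Big].$$

Given $z_1,\dots,z_{t-1}$, the quantity $\Phi_t$ is a convex function $f$ of $z_t$, and $\Phi_{t-1}=\frac12(f(2)+f(-2))$. If $f(2)\le f(-2)$, choose $\widehat Y_t=-1$. Then $z_t\in[0,2]$, so
$$\Phi_t\le\max(f(0),f(2))\le\Phi_{t-1}.$$
Otherwise choose $\widehat Y_t=1$, with the same conclusion. It follows that
$$\Big|\sum_t\frac{M_t(Y_t-\widehat Y_t)}{P_t}\Big|\le\Phi_N\le\Phi_0\le C\sqrt N+C\theta\sqrt N\,\mathbb E\|\varepsilon\|\le CNd.$$
Here we view $\varepsilon$ as an $m\times n$ matrix. We used the contraction inequality for $1/\sigma-2$, which is Lipschitz on $[-\alpha,\alpha]$ and vanishes at zero, and the standard bound $\mathbb E\|\varepsilon\|\le C\sqrt n$.

Each $\widehat Y_t$ depends only on earlier entries. So $\sum_t(1-M_t/P_t)(Y_t-\widehat Y_t)$ is a martingale with bounded increments, and its expected absolute value is at most $C\sqrt N$. The estimator $\widehat L=\frac1N\sum_t\widehat Y_t$ therefore has expected error at most $Cd$.

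**Lower bound.** Let $a=\min(\alpha,1)$, $\kappa=2\sigma(a)-1$ and $r=\lfloor\theta\sqrt m\rfloor\le m$. Set $A=Y=0$ outside the first $r$ rows. On those rows, consider two priors with independent entries:

1. $Y_e$ is a uniform sign and $A_e=aY_e$.
2. $Y_e$ is a sign with mean $\kappa$ and $A_e=0$.

Both are supported on $\mathcal F$, since $\|A\|_*\le r\sqrt n$. Under both, each entry of these rows is missing with probability $1/2$, and is revealed as $\pm1$ with probability $(1\pm\kappa)/4$. So the observations have the same law.

The two prior means of $L_{\rm full}(Y)$ differ by $\kappa r/m$, and its standard deviation under each is at most $\sqrt{rn}/N$. The two Bayes risks of any estimator thus sum to at least
$$\kappa r/m-2\sqrt{rn}/N\ge cd.\qquad∎$$

Under the first prior, each $P_e$ in the first $r$ rows has conditional variance at least $c$ given the mask. Hence every estimate $\widehat P$ based on the mask has $\sup_{A\in\mathcal F}\mathbb E\|\widehat P-P\|_F^2/N\ge cd$, as claimed in Section 3.
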